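# The alignment phase of mean-field transformers beyond the moderate interaction regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tokens evolving through self-attention layers on the sphere at large inverse temperature $\beta$. Bruno, Pasqualotto and Agazzi showed that the dynamics converges to a linear transport equation if the initial density is positive and Lipschitz and $\beta$ grows slowly with the number $N$ of tokens. We prove that no relation between $\beta$ and $N$ is needed. We also prove that full support of the initial law is sufficient, and that it is necessary if all weight matrices are allowed. The main tool is a Harnack-type inequality for the softmax normalization, valid for every initial measure. For Lipschitz densities we improve the known rate $\sqrt{\log\beta/\beta}$ to the optimal rate $1/\beta$, and we give finite-$N$ bounds for all $\beta\ge1$. Finally, we extend the duration of alignment from $O(\log\beta)$ to $o(\beta)$ for an open set of matrices, and to exponentially long times for two further families.

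## 1 Introduction

Self-attention lets each token of a transformer [13] read from all the others, and the inverse temperature $\beta$ sets how selective this reading is. Models built for long contexts increase $\beta$ with the number $N$ of tokens [11]. It is therefore natural to ask how representations evolve when both parameters are large.

Following [12, 9], we view tokens as interacting particles on a sphere, with depth playing the role of time. In this model Bruno, Pasqualotto and Agazzi [4] identified an *alignment phase*. As $\beta\to\infty$, the token distribution follows a linear transport equation, which drives it to the dominant subspace $E_{\max}$ of $VK^\top Q$. Their main result [4, Theorem 3.2] requires a positive Lipschitz density, concerns bounded times and gives no rate. It applies to $N$ tokens only when $\beta_N$ diverges slowly enough for Dobrushin's estimate to be useful.

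Alcalde, Bungert, Riedl and Roith [1, Proposition 6] later proved the bound $Ce^{Ct}\sqrt{\log(\beta+1)/\beta}$ in $W_2$, for continuous positive densities. When $VK^\top Q$ is symmetric, they deduced concentration near $E_{\max}$ up to times of order $\log\beta$. Their result does not cover finitely many tokens.

**Contributions.**

1. We prove an explicit error bound for every initial measure and every $\beta$, uniformly over tokens (Theorem 3.1). Convergence follows for every initial law of full support and every sequence $\beta_N\to\infty$. For every other law it fails for some invertible $Q,K,V$ (Corollary 3.2 and Proposition 3.3).
2. For positive $\alpha$-Hölder densities we obtain the optimal rate $\beta^{-(1+\alpha)/2}$, together with a bound on the sampling error for all $N$ and $\beta\ge1$ (Theorem 3.4 and Proposition 3.5).
3. Under a sign condition on the matrices, the mean-field velocity stays close to the limiting one, and the tokens stay near $E_{\max}$, up to times $o(\beta)$ (Theorem 3.6). For two other families, concentration near $E_{\max}$ lasts up to times $e^{c\beta}$, also for finite $N$ (Theorem 3.7). These are sufficient conditions for the stability of $E_{\max}$ at finite $\beta$, as asked for in [4, Section 5].

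**Related works.** The closest works are [4] and [1]. The first propagates regularity of the density using cumulants of the attention weights, and we use its covariance formula for the derivative of the velocity. The second combines a quantitative Laplace principle with a Lyapunov function, of which Lemma D.2 uses a nonsymmetric version.

Bruno, Chen, Lin, Polyanskiy and Rigollet [3] describe the output of one attention layer, for a fixed query and independent keys, across the regimes of $\beta_N$. Theorem 3.4 shows that their error scales bound the full dynamics, up to logarithms, although the tokens become dependent. Ganguly and Sengupta [7] study joint limits in $N$ and $\beta$ for Gaussian attention in $\mathbb R^d$, a model without the alignment drift. Stationary states for $V=\pm Q^\top K$ are studied in [5], and exponentially long metastability of separated clusters, for identity matrices, in [8].

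Two of our techniques are borrowed. Splitting the error into consistency and stability along the exact flow is classical for particle methods [2]. The covering argument in Lemma C.2 is of the kind used for normalized kernels in [10] and [7].

## 2 Framework and notation

Let $d\ge2$ and $n=d-1$. Let $\sigma$ be the uniform probability measure on $\mathbb S=\mathbb S^{d-1}$, and let $P_xy=y-\langle x,y\rangle x$. Distances on $\mathbb S$ are Euclidean. With $B=Q^\top K$, the tokens solve

$$
\dot x_i=P_{x_i}\frac{\sum_{j=1}^N e^{\beta\langle x_i,Bx_j\rangle}Vx_j}{\sum_{j=1}^N e^{\beta\langle x_i,Bx_j\rangle}}. \tag{SA}
$$

The following assumption holds throughout. As in [1], the matrix $V$ is arbitrary.

**Assumption 1.** $B$ is invertible. Its smallest and largest singular values are $s_-$ and $s_+$.

For $\mu\in\mathcal P(\mathbb S)$, $\lambda>0$ and $z\in\mathbb S$, set

$$
F^\mu_\lambda(z)=\int e^{-\lambda|y-z|^2/2}\mu(dy),\qquad 
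\nu^\mu_{\lambda,z}(dy)=\frac{e^{-\lambda|y-z|^2/2}\mu(dy)}{F^\mu_\lambda(z)} .
$$

We write $\mathbb E^\mu_{\lambda,z}$ for the expectation when $Y\sim\nu^\mu_{\lambda,z}$. The preferred key of a query $x$, and the average that the query actually reads, are

$$
b(x)=\frac{B^\top x}{|B^\top x|},\qquad m_\beta[\mu](x)=\mathbb E^\mu_{\beta|B^\top x|,\,b(x)}Y .
$$

The empirical measure of (SA) solves the continuity equation

$$
\partial_t\mu_t+\operatorname{div}(\mu_t\,\chi_\beta[\mu_t])=0,\qquad \chi_\beta[\mu](x)=P_xVm_\beta[\mu](x). \tag{1}
$$

For fixed $\beta$, the field is smooth in $x$ and Lipschitz in $\mu$ for $W_1$. By the standard theory [6], every $\mu_0\in\mathcal P(\mathbb S)$ thus gives a unique global solution $\mu_t=(X_t)_\#\mu_0$, where $X_t$ is the flow of $\chi_\beta[\mu_t]$. For empirical data, $x_i(t)=X_t(x_i(0))$.

The limiting equation of [4] is

$$
\partial_t\mu^\infty_t+\operatorname{div}(\mu^\infty_t\chi_\infty)=0,\qquad \chi_\infty(x)=P_xVb(x). \tag{2}
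$$

Its solution is $\mu_t^\infty=(\Phi_t)_\#\mu_0$, where $\Phi_t$ is the flow of $\chi_\infty$. We measure the error by

$$
\mathcal D_t(\beta,\mu_0)=\|X_t-\Phi_t\|_\infty+\|m_\beta[\mu_t]-b\|_\infty .
$$

The first term bounds the error of each token, and hence $W_p(\mu_t,\mu_t^\infty)$ for all $1\le p\le\infty$.

We split $\mathbb R^d=E_{\max}\oplus E'$ into real invariant subspaces of $VB^\top$. Here $E_{\max}$ corresponds to the generalized eigenspaces of all eigenvalues of maximal real part, and $E'$ to the remaining ones. Constants $c,C>0$ may depend on $d,B,V$ and the law $\mu_0$, but never on $\beta$, $N$ or $t$.

## 3 Main results

A query $x$ reads approximately $b(x)$ as soon as there is enough mass near $b(x)$. This requires no density. It only requires that the normalization $F^\mu_\lambda$ be nowhere much smaller than its maximum. We therefore define the *resolution* of $\mu$ by

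$$
r_\lambda(\mu)^2=\frac1\lambda\left(2d+\log\frac{\max F^\mu_\lambda}{\min F^\mu_\lambda}\right),\qquad R_\beta(\mu)=\inf_{0<\lambda\le\beta s_-}r_\lambda(\mu).
$$

Section 3.1 shows that the resolution satisfies a closed estimate along the dynamics. Section 3.2 refines the resulting rate, and Section 3.3 treats long times.

### 3.1 Convergence for general initial data

**Theorem 3.1.** Let $\Lambda=4\|V\|(2+s_+/s_-)$. For every $\mu_0\in\mathcal P(\mathbb S)$, $\beta>0$ and $t\ge0$,

$$
r_\lambda(\mu_t)\le e^{\Lambda t}r_\lambda(\mu_0)\qquad\text{for all }0<\lambda\le\beta s_-, \tag{3}
$$

and

$$
\|m_\beta[\mu_t]-b\|_\infty\le 2e^{\Lambda t}R_\beta(\mu_0),\qquad \|X_t-\Phi_t\|_\infty\le (e^{\Lambda t}-1)R_\beta(\mu_0). \tag{4}
$$

*Proof sketch.* Write $r=r_\lambda(\mu_t)$. The attention weights concentrate at distance $O(r)$ from $b(x)$, so the velocity error is $O(r)$. When $\log F^{\mu_t}_\lambda$ is differentiated along the limiting flow, the drift of order one cancels and a term $O(\lambda r^2)$ remains. Up to the additive constant $2d$, the quantity $\lambda r^2$ is the oscillation of $\log F_\lambda^{\mu_t}$ itself, so Gronwall's lemma applies. The full proof is in Appendix A.1. ∎

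For example, if $a\sigma\le\mu_0\le a'\sigma$, then

$$
R_\beta(\mu_0)^2\le\frac{2d+\log(a'/a)}{\beta s_-}. \tag{5}
$$

This already removes the logarithm from [1, Proposition 6], in a stronger metric and without continuity of the density. Moreover, $\Lambda$ does not depend on $d$ or $\mu_0$.

Since Theorem 3.1 applies directly to empirical measures, we need no comparison with the mean-field solution at finite $\beta$.

**Corollary 3.2.** Suppose that $\mu_0$ has full support, $\mu_0^k\to\mu_0$ weakly and $\beta_k\to\infty$. Then, for every $T$,

$$
\sup_{t\le T}\mathcal D_t(\beta_k,\mu_0^k)\to0,
$$

and the corresponding solutions of (1) converge to $\mu^\infty$ in $C([0,T],\mathcal P(\mathbb S))$.

In particular, for tokens sampled independently from $\mu_0$ and for **any** sequence $\beta_N\to\infty$,

$$
\sup_{t\le T}\max_{i\le N}|x_i(t)-\Phi_t(x_i(0))|\to0\quad\text{almost surely.}
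$$

No weaker hypothesis on $\mu_0$ works for all matrices.

**Proposition 3.3.** If $\mu_0$ does not have full support, there are invertible $Q,K,V$ with the following property. For every $T>0$ and every sequence $\beta_k\to\infty$, the solutions of (1) starting from $\mu_0$ do not converge to $\mu^\infty$ in $C([0,T],\mathcal P(\mathbb S))$.

Both statements are proved in Appendix A.2.

### 3.2 Rates of convergence

The scale $\beta^{-1/2}$ in (5) is the width of the attention window. For regular densities, cancellations inside the window give a smaller error.

**Assumption 2.** $\mu_0=e^u\sigma$, where $|u(x)-u(y)|\le\ell|x-y|^\alpha$ for some $\ell>0$ and $\alpha\in[0,1]$.

The case $\alpha=1$ is the hypothesis of [4]. The case $\alpha=0$ only requires a density bounded above and away from zero.

**Theorem 3.4.** Let Assumption 2 hold. For all $\beta\ge1$ and $t\ge0$,

$$
\mathcal D_t(\beta,\mu_0)\le Ce^{Ct}\beta^{-(1+\alpha)/2}.
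$$

Let $\mu_0^N$ be the empirical measure of $N\ge3$ independent samples from $\mu_0$, and put $\varepsilon_N=(\log N/N)^{1/(d-1)}$. With probability at least $1-N^{-2}$, simultaneously for all $\beta\ge1$ and $t\ge0$,

$$
\mathcal D_t(\beta,\mu_0^N)\le Ce^{Ct}\times
\begin{cases}
\beta^{-(1+\alpha)/2}+\beta^{(d-3)/4}\sqrt{\dfrac{\log N}{N}},&\beta\le\varepsilon_N^{-2},\\[2mm]
\varepsilon_N,&\beta\ge\varepsilon_N^{-2}.
\end{cases}
$$

*Proof sketch.* We first estimate the attention output for tokens transported by $\Phi_t$, which remain independent. Moving these tokens by a small multiple of $\beta^{-1/2}$ changes the output by at most $C$ times the displacement, with $C$ independent of $\beta$. A continuation argument then applies, and Theorem 3.1 covers the remaining values of $t$ and $\beta$. See Appendix B. ∎

Up to logarithms, the two sampling terms have the size of the single-layer fluctuations found in [3]. The next result shows that the deterministic rate and the exponential dependence on time cannot be improved.

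**Proposition 3.5.**

1. For $B=I$ and each $\alpha\in[0,1]$, some $\mu_0$ satisfying Assumption 2 has $\mathcal D_0(\beta,\mu_0)\ge c\beta^{-(1+\alpha)/2}$ for all $\beta\ge1$.
2. Let $B=I$ and $\mu_0=\sigma$, and let $V$ be symmetric and not a multiple of $I$. There is $t_0>0$ such that $W_1(\mu_t,\mu_t^\infty)\ge ct/\beta$ for all $t\le t_0$ and $\beta\ge1$.
3. Suppose $E_{\max}=\mathbb Re$, where $|e|=1$, $\langle e,Be\rangle\ne0$ and $P_eVe\ne0$. Sample the tokens independently from a law satisfying Assumption 2. There are $\delta,\beta_0>0$ such that, with probability tending to one as $N\to\infty$, for all $\beta\ge\beta_0$,
$$
\sup_{t\le C\log N}\max_i|x_i(t)-\Phi_t(x_i(0))|\ge\delta .
$$

Thus, in the setting of part 3 and for $\beta_N$ at least a positive power of $N$, the limiting flow tracks all tokens for a time of order exactly $\log N$.

### 3.3 Beyond logarithmic times

The preceding bounds, like those of [1], give no information after a time of order $\log\beta$. To go further we use the structure of the matrices.

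**Assumption 3.** $\langle Bv,Vv\rangle<0$ for every $v\ne0$.

This is an open condition, with no symmetry or commutation requirement. It includes $V=-B$, the case of forward diffusion in [4].

**Theorem 3.6.** Let Assumption 3 hold, and let $a\sigma\le\mu_0\le a'\sigma$ with $a>0$. For all sufficiently large $\beta$ and all $0\le t\le c\beta$, we have $\mu_t\ge ae^{-Ct}\sigma$ and

$$
\|m_\beta[\mu_t]-b\|_\infty\le C\sqrt{\frac{t+\log\beta}{\beta}}, \tag{6}
$$

$$
\int\operatorname{dist}(x,E_{\max})\,\mu_t(dx)\le C\left(e^{-ct}+\sqrt{\frac{t+\log\beta}{\beta}}\right). \tag{7}
$$

If $\dim E_{\max}=1$, then also $W_1(\mu_t,\mu_t^\infty)\le C\big(\beta^{-c}+\sqrt{t/\beta}\big)$ on this interval.

*Proof sketch.* The only unbounded term in $\operatorname{div}\chi_\beta$ is $\beta$ times a covariance, and Assumption 3 gives it a favorable sign. The density therefore stays above $ae^{-Ct}$. For $t\ll\beta$, even this small mass near $b(x)$ attracts almost all the attention of $x$. See Appendix C.1. ∎

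The theorem does not require $E_{\max}$ to be invariant under (1). For example, let $V=-\operatorname{diag}(1,2)$ and let $B$ be a rotation by a small nonzero angle. Then Assumption 3 holds and $E_{\max}=\mathbb Re$, but $\delta_e$ moves with velocity $P_eVe\neq0$. The clusters at $\pm e$ are held in place by the small mass that remains outside them.

**Assumption 4.** Either $B$ is a positive multiple of $I$ and $V$ is arbitrary, or $V=B$ is symmetric positive definite.

**Theorem 3.7.** Let Assumption 4 hold. Let $\mu_0$, $\mu_0^k$ and $\beta_k$ be as in Corollary 3.2, with $\mu_0(E'\cap\mathbb S)=0$, and let $\mu_t^k$ be the corresponding solutions of (1). For every $\epsilon>0$ there are $T_\epsilon,c_\epsilon>0$ such that, for all large $k$,

$$
\int\operatorname{dist}(x,E_{\max})\,\mu^k_t(dx)\le\epsilon\qquad\text{for }T_\epsilon\le t\le e^{c_\epsilon\beta_k}.
$$

*Proof sketch.* Outside a set of exponentially small mass, the average key read by a token scores almost as well as the token itself, or better. Under Assumption 4, this makes a Lyapunov function decrease near $E_{\max}$. See Appendix C.2. ∎

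Theorems 3.6 and 3.7 together cover both signs in the family $V=\pm B$, with $B$ symmetric positive definite, which is the main example for the heat phase in [4].

## 4 Conclusions

The alignment phase occurs for every initial law of full support and every joint limit $N,\beta\to\infty$. The regularity of the law and the relative size of $N$ and $\beta$ affect only the rate. Under the conditions of Section 3.3, concentration near $E_{\max}$ persists through the times $1\ll t\ll\beta$ that separate the alignment and heat phases.

Several questions remain open. We do not prove convergence to the heat equation at times of order $\beta$, nor that the durations in Theorems 3.6 and 3.7 are optimal. For general matrices, the simulations in [1] suggest that alignment can be lost much earlier. Our results also leave out singular $B$, for which the limiting field is undefined on $\ker B^\top$.

## A Proofs for general initial data

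We write $Z(\lambda)=F_\lambda^\sigma(z)$, which does not depend on $z$. The elementary facts about $Z$ that we need are in Lemma D.1.

### A.1 Propagation of the resolution

**Lemma A.1.** For all $\mu\in\mathcal P(\mathbb S)$, $z\in\mathbb S$ and $\lambda'\ge\lambda>0$,

$$
\mathbb E^\mu_{\lambda',z}|Y-z|^2\le4r_\lambda(\mu)^2 .
$$

In particular, $\|m_\beta[\mu]-b\|_\infty\le2r_\lambda(\mu)$ whenever $\lambda\le\beta s_-$.

*Proof.* The derivative of the left side in $\lambda'$ is $-\frac12\operatorname{Var}(|Y-z|^2)\le0$, so we may take $\lambda'=\lambda$. Since $|z-w|^2\le2|z-y|^2+2|y-w|^2$,

$$
\int e^{-\lambda|z-w|^2/8}e^{-\lambda|w-y|^2/2}\sigma(dw)\ge e^{-\lambda|z-y|^2/4}Z(3\lambda/2).
$$

Integrating against $\mu(dy)$ gives

$$
Z(3\lambda/2)\,F^\mu_{\lambda/2}(z)\le Z(\lambda/4)\max F^\mu_\lambda .
$$

By Lemma D.1, $Z(\lambda/4)/Z(3\lambda/2)\le6^n\le e^{2d}$. Jensen's inequality now yields

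$$
\frac\lambda4\,\mathbb E^\mu_{\lambda,z}|Y-z|^2\le\log\mathbb E^\mu_{\lambda,z}e^{\lambda|Y-z|^2/4}=\log\frac{F^\mu_{\lambda/2}(z)}{F^\mu_\lambda(z)}\le\lambda r_\lambda(\mu)^2 .
$$

For the last claim, take $\lambda'=\beta|B^\top x|$ and $z=b(x)$. ∎

*Proof of Theorem 3.1.* We have $\|P_x-P_y\|\le|x-y|$, and $\big|v/|v|-w/|w|\big|\le|v-w|/\sqrt{|v||w|}$ for nonzero $v,w$. Hence $\chi_\infty$ is Lipschitz with constant $L=\|V\|(1+s_+/s_-)$. Note that $\Lambda=4(\|V\|+L)$. Subtracting the equations of the two flows gives

$$
\|X_t-\Phi_t\|_\infty\le\int_0^t\Big(L\|X_s-\Phi_s\|_\infty+\|V\|\,\|m_\beta[\mu_s]-b\|_\infty\Big)ds. \tag{8}
$$

Fix $\lambda\le\beta s_-$ and put $r(t)=r_\lambda(\mu_t)$, a continuous function of $t$. For $w\in\mathbb S$, set

$$
g_t(w)=\log F_\lambda^{\mu_t}(\Phi_t(w))=\log\int e^{-\lambda|X_t(x)-\Phi_t(w)|^2/2}\mu_0(dx).
$$

With $z=\Phi_t(w)$, differentiation under the integral gives

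$$
\partial_tg_t(w)=-\lambda\,\mathbb E^{\mu_t}_{\lambda,z}\big\langle Y-z,\ \chi_\beta[\mu_t](Y)-\chi_\infty(z)\big\rangle .
$$

By Lemma A.1,

$$
|\chi_\beta[\mu_t](Y)-\chi_\infty(z)|\le2\|V\|r(t)+L|Y-z|.
$$

Applying the same lemma to the first two moments of $|Y-z|$, we obtain

$$
|\partial_tg_t(w)|\le\lambda\big(4\|V\|+4L\big)r(t)^2=\Lambda\lambda r(t)^2 .
$$

Since $\Phi_t$ is a bijection of $\mathbb S$, we have $\lambda r(t)^2=2d+\max g_t-\min g_t$. Therefore

$$
r(t)^2\le r(0)^2+2\Lambda\int_0^tr(s)^2ds,
$$

and Gronwall's lemma proves (3). Lemma A.1 and optimization in $\lambda$ give the first bound in (4). The second is trivial if $V=0$. Otherwise (8) gives

$$
\|X_t-\Phi_t\|_\infty\le\frac{2\|V\|}{\Lambda-L}\big(e^{\Lambda t}-e^{Lt}\big)R_\beta(\mu_0)\le(e^{\Lambda t}-1)R_\beta(\mu_0).\qquad∎
$$

### A.2 The support condition

*Proof of Corollary 3.2.* For fixed $\lambda$, weak convergence and equicontinuity give $F_\lambda^{\mu_0^k}\to F_\lambda^{\mu_0}>0$ uniformly. Hence $\limsup_kR_{\beta_k}(\mu_0^k)\le r_\lambda(\mu_0)$.

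By compactness and full support, $p_\delta=\inf_z\mu_0(\{y:|y-z|\le\delta\})$ is positive for every $\delta>0$. Since $p_\delta e^{-\lambda\delta^2/2}\le F^{\mu_0}_\lambda\le1$,

$$
r_\lambda(\mu_0)^2\le\frac{\delta^2}2+\frac{2d+\log(1/p_\delta)}\lambda .
$$

Letting $\lambda\to\infty$ and then $\delta\to0$ shows that $R_{\beta_k}(\mu_0^k)\to0$. We conclude by Theorem 3.1 and the inequality

$$
W_1(\mu_t^k,\mu_t^\infty)\le\mathcal D_t(\beta_k,\mu_0^k)+e^{Lt}W_1(\mu_0^k,\mu_0).
$$

The statement on tokens follows because empirical measures converge weakly almost surely. ∎

*Proof of Proposition 3.3.* Choose $z\in\mathbb S$ and $\eta\in(0,1)$ such that $\langle z,y\rangle\le1-2\eta$ on $\operatorname{supp}\mu_0$. Choose $w\in\mathbb S$ at angle $\pi/4$ from some point of the support. Writing $h=\langle w,x\rangle$, we then have

$$
J:=\int h_+(1-h^2)\,\mu_0(dx)>0 .
$$

Let $\delta=\eta J/12$ and $S=ww^\top+\delta P_w$, and let $O$ be an orthogonal matrix with $Ow=z$. Take

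$$
K=I,\qquad Q=B^\top=OS,\qquad V=SO^\top=wz^\top+\delta P_wO^\top .
$$

Tokens move at speed at most $\|V\|=1$. So for $t\le t_0:=\min(\eta,J/4,T)$ and every $\beta$, the field $m=m_\beta[\mu_t]$ satisfies $\langle z,m\rangle\le1-\eta$. Moreover $\int h_+(1-h^2)\,d\mu_t\ge J/2$, since the integrand is $2$-Lipschitz.

From $|Sx|\le|h|+\delta$ and the bound on $\langle z,m\rangle$, we get

$$
h\langle z,b(x)\rangle=\frac{h^2}{|Sx|}\ge|h|-\delta,\qquad h\langle z,m\rangle\le|h|-\eta h_+ .
$$

Thus the test function $\phi=h^2/2$ satisfies

$$
\langle\nabla\phi,\chi_\infty-\chi_\beta[\mu_t]\rangle\ge h(1-h^2)\langle z,b-m\rangle-2\delta\ge\eta h_+(1-h^2)-3\delta .
$$

We integrate against $\mu_t(dx)\,dt$ and use the weak form of (1):

$$
\int_0^{t_0}\!\!\int\langle\nabla\phi,\chi_\infty\rangle\,d\mu_t\,dt-\int\phi\,d(\mu_{t_0}-\mu_0)\ge\frac{\eta Jt_0}4 .
$$

The left side is continuous on $C([0,T],\mathcal P(\mathbb S))$ and vanishes at $\mu^\infty$. This excludes convergence. ∎

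## B Proofs of the rates

### B.1 Local moments

For $\xi\in\mathbb R^d$, let

$$
f_0(\xi)=e^{-|\xi|^2/2},\qquad f_1(\xi)=\xi e^{-|\xi|^2/2},\qquad f_2(\xi)=e^{-|\xi|^2/4}.
$$

Then $|f_j|\le f_2\le1$. For $\lambda\ge s_-$ and $z\in\mathbb S$, which we omit from the notation, define

$$
M_j(\mu)=\lambda^{n/2}\int f_j\big(\sqrt\lambda(y-z)\big)\mu(dy),\qquad M=(M_0,M_1,M_2).
$$

These moments determine the attention output:

$$
\mathbb E^\mu_{\lambda,z}Y-z=\lambda^{-1/2}\,\frac{M_1(\mu)}{M_0(\mu)}. \tag{9}
$$

By Lemma D.1,

$$
c\le M_0(\sigma)\le M_2(\sigma)\le C,\qquad |M_1(\sigma)|\le C\lambda^{-1/2}. \tag{10}
$$

**Lemma B.1 (stability).** Let $X,\Phi:\mathbb S\to\mathbb S$ be measurable, with $\sqrt\lambda\|X-\Phi\|_\infty\le1$. For every $\mu\in\mathcal P(\mathbb S)$ and $j=0,1$,

$$
|M_j(X_\#\mu)-M_j(\Phi_\#\mu)|\le C\sqrt\lambda\,\|X-\Phi\|_\infty\,M_2(\Phi_\#\mu).
$$

*Proof.* If $|\xi'-\xi|\le1$, then $|Df_j(\xi')|\le C(1+|\xi'|^2)e^{-|\xi'|^2/2}\le Cf_2(\xi)$. Apply the mean value inequality and integrate. ∎

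**Lemma B.2 (consistency).** Under Assumption 2, the density $\rho_t$ of $\mu_t^\infty$ satisfies $|\log\rho_t|\le C(1+t)$, and

$$
|M(\mu_t^\infty)-\rho_t(z)M(\sigma)|\le Ce^{Ct}\lambda^{-\alpha/2}. \tag{11}
$$

Moreover, with probability at least $1-N^{-2}$, for all $t\ge0$, $z\in\mathbb S$ and $s_-\le\lambda\le s_+\varepsilon_N^{-2}$,

$$
|M((\Phi_t)_\#\mu_0^N)-M(\mu_t^\infty)|\le Ce^{Ct}(\lambda\varepsilon_N^2)^{n/4}. \tag{12}
$$

*Proof.* The density is given by

$$
\log\rho_t(y)=u(\Phi_{-t}(y))-\int_0^t(\operatorname{div}\chi_\infty)(\Phi_{-s}(y))\,ds .
$$

The field $\chi_\infty$ is smooth and $\Phi_{-s}$ is $e^{Ls}$-Lipschitz. This gives the bound on $\log\rho_t$, as well as $|\rho_t(y)-\rho_t(z)|\le Ce^{Ct}|y-z|^\alpha$. Lemma D.1 then yields (11).

For (12) we use Bernstein's inequality in the following form. An average of $N$ i.i.d. variables, bounded by $h$ and with variance at most $v$, deviates from its mean by more than $\sqrt{2vq/N}+2hq/N$ with probability at most $2e^{-q}$.

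For fixed $(t,z,\lambda)$, each coordinate of $M((\Phi_t)_\#\mu_0^N)$ is such an average, with $h=\lambda^{n/2}$ and $v=Ce^{Ct}\lambda^{n/2}$. Take $q=p\log N$, and note that

$$
\lambda^{n/2}\,\frac{\log N}{N}=(\lambda\varepsilon_N^2)^{n/2}\le C.
$$

We obtain (12) at this point, with a prefactor depending on $p$, outside an event of probability $2(d+2)N^{-p}$.

It remains to make the estimate uniform. The left side of (12) is always at most $CN$, whereas $(\lambda\varepsilon_N^2)^{n/4}\ge cN^{-1/2}$. So (12) holds deterministically for $t\ge\log N$ once $C$ is large.

For $t\le\log N$, the parameters $(t,z,\lambda)$ range over a set of fixed dimension, with diameter polynomial in $N$. Since $|\partial_t\Phi_t|\le\|V\|$, the left side of (12) has a deterministic Lipschitz constant on this set that is polynomial in $N$. Choose a net of polynomial size, independent of $p$, such that passing to the nearest net point has two effects at most: the left side changes by $N^{-1}$, and $e^{Ct}(\lambda\varepsilon_N^2)^{n/4}$ changes by a factor $2$. A union bound with $p$ large completes the proof. ∎

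### B.2 Proof of Theorem 3.4

In the empirical case we work on the event of Lemma B.2. We first claim that

$$
R_\beta(\mu_0^N)\le C(\beta^{-1/2}+\varepsilon_N). \tag{13}
$$

Take $\lambda=\min(\beta s_-,c_0\varepsilon_N^{-2})$, with $c_0\le s_+$ small. If $\lambda\ge s_-$, then (10), the bounds on $\rho_0$ and (12) at $t=0$ give $c\le M_0(\mu_0^N)\le C$ for all $z$. Hence $r_\lambda(\mu_0^N)^2\le C/\lambda$, which implies (13). If $\lambda<s_-$, then $\varepsilon_N\ge c$. In that case (13) follows from the bound $r_{s_-}(\mu)^2\le2+2d/s_-$, valid for every $\mu$.

Theorem 3.1 and (13) settle the empirical case with $\beta\ge\varepsilon_N^{-2}$. We treat the two remaining cases together, setting

$$
\theta=\beta^{-\alpha/2}\ \text{ for the datum }\mu_0,\qquad \theta=\beta^{-\alpha/2}+(\beta\varepsilon_N^2)^{n/4}\ \text{ for the datum }\mu_0^N .
$$

In both cases we must show that $\sqrt\beta\,\mathcal D_t\le Ce^{Ct}\theta$.

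Let $\mu_t$ and $\bar\mu_t$ be the images of the datum under $X_t$ and $\Phi_t$. By Lemma B.2, for all $z$ and all $\lambda\in[\beta s_-,\beta s_+]$,

$$
\left|\frac{M(\bar\mu_t)}{\rho_t(z)}-M(\sigma)\right|\le C_1e^{C_1t}\theta .
$$

Put $\eta_t=\sqrt\beta\|X_t-\Phi_t\|_\infty$. Suppose that, for a sufficiently small constant $c_1$,

$$
C_1e^{C_1t}\theta\le c_1,\qquad\eta_t\le c_1. \tag{14}
$$

Then $M_2(\bar\mu_t)\le C\rho_t(z)$. Lemma B.1, (10) and the inequality $\beta^{-1/2}\le\theta$ give

$$
M_0(\mu_t)\ge c\rho_t(z),\qquad|M_1(\mu_t)|\le C\rho_t(z)\big(e^{C_1t}\theta+\eta_t\big).
$$

By (9),

$$
\sqrt\beta\,\|m_\beta[\mu_t]-b\|_\infty\le C\big(e^{C_1t}\theta+\eta_t\big).
$$

We insert this in (8) and apply Gronwall's lemma. For some $C_2\ge C_1$, as long as (14) holds on $[0,t]$,

$$
\eta_t\le\sqrt\beta\,\mathcal D_t\le C_2e^{C_2t}\theta .
$$

Since $\eta_t$ is continuous and $\eta_0=0$, this estimate holds for every $t$ with $C_2e^{C_2t}\theta<c_1$.

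For all other $t$ we have $1\le c_1^{-1}C_2e^{C_2t}\theta$. Theorem 3.1, combined with (5) or (13), then gives

$$
\sqrt\beta\,\mathcal D_t\le Ce^{\Lambda t}\le Ce^{(\Lambda+C_2)t}\theta.\qquad∎
$$

### B.3 Proof of Proposition 3.5

*Part 1.* Take the density $1+\frac12\operatorname{sgn}(y_1)|y_1|^\alpha$ and a point $x\in\mathbb S$ with $x_1=0$. By reflection symmetry, the first coordinate of $m_\beta[\mu_0](x)-x$ equals $\frac12\mathbb E^\sigma_{\beta,x}|Y_1|^{1+\alpha}$. The set

$$
\big\{y:\ |y-x|\le\beta^{-1/2},\ |y_1|\ge\beta^{-1/2}/4\big\}
$$

has $\sigma$-measure at least $c\beta^{-n/2}$, hence $\nu^\sigma_{\beta,x}$-measure at least $c$. The claim follows.

*Part 2.* For $t\le1$, the density $\rho_t$ is $Ct$-Lipschitz, so the right side of (11) can be replaced by $Ct\lambda^{-1/2}$. Theorem 3.4 and (8) give $\|X_t-\Phi_t\|_\infty\le Ct/\beta$. For small $t$ and $\lambda=\beta$, Lemma B.1 therefore yields

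$$
\left|\frac{M_j(\mu_t)}{\rho_t(z)}-M_j(\sigma)\right|\le Ct\beta^{-1/2},\qquad j=0,1.
$$

With $A$ as in Lemma D.1, it follows from (9) that $m_\beta[\mu_t](x)=A(\beta)x+O(t/\beta)$. Integrating the equations of the two flows, we find

$$
\Phi_t(x)-X_t(x)=(1-A(\beta))\,t\,\chi_\infty(x)+O(t^2/\beta).
$$

For $\phi(x)=\frac12\langle x,Vx\rangle$, whose spherical gradient is $\chi_\infty$, this gives

$$
\int\phi\,d(\mu_t^\infty-\mu_t)=(1-A(\beta))\,t\int|\chi_\infty|^2d\sigma+O(t^2/\beta).
$$

The integral on the right is positive, and $1-A(\beta)\ge c/\beta$. Since $\phi$ is Lipschitz, the claim follows for small $t$.

*Part 3.* Fix a small $\delta>0$, and let $\tau$ be the function in Lemma D.2. With probability tending to one, all initial tokens satisfy $\tau\le N^2$, and each side of the hyperplane $E'$ contains at least $cN$ of them. By Lemma D.2, for large $N$ and $t\ge T:=C\log N$, each $\Phi_t(x_i(0))$ is within $\delta$ of $e$ or $-e$, according to its initial side.

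Suppose that $|x_i(t)-\Phi_t(x_i(0))|<\delta$ for all $i$ and all $t\in[T,T+1]$. Consider a token $x_i$ near $e$. Its scores against the two groups are $\pm\langle e,Be\rangle+O(\delta)$. With $\varsigma=\operatorname{sgn}\langle e,Be\rangle$, the group near $\varsigma e$ receives all but $Ce^{-c\beta}$ of its attention. Thus

$$
\dot x_i=\varsigma P_eVe+O(\delta+e^{-c\beta})\quad\text{on }[T,T+1].
$$

However, $|x_i(T+1)-x_i(T)|\le4\delta$. This is a contradiction for $\delta$ small and $\beta$ large. ∎

## C Proofs of the long-time results

### C.1 Proof of Theorem 3.6

**Lemma C.1.** Under Assumption 3, there is $c_0>0$ such that, for all large $\beta$ and all $\mu\ge e^{-c_0\beta}\sigma$,

$$
\operatorname{div}\chi_\beta[\mu]\le C_*:=n\|V\|+1\quad\text{on }\mathbb S.
$$

*Proof.* Choose $\kappa>0$ with $\langle Bv,Vv\rangle\le-\kappa|v|^2$ for all $v$. Fix $x$, and put $z=b(x)$ and $\lambda=\beta|B^\top x|$. Let $Y,Y'$ be independent with law $\nu=\nu^\mu_{\lambda,z}$, and let $\Delta=Y-Y'$.

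Differentiating the softmax average gives

$$
Dm_\beta[\mu](x)=\beta\operatorname{Cov}(Y)B^\top=\frac\beta2\,\mathbb E\big[\Delta(B\Delta)^\top\big].
$$

For a smooth field $w$ on $\mathbb R^d$, the spherical divergence of $P_xw$ is $\operatorname{tr}(P_xDw)-n\langle x,w\rangle$. Hence

$$
\operatorname{div}\chi_\beta[\mu](x)\le\frac\beta2\,\mathbb E\langle B\Delta,P_xV\Delta\rangle+n\|V\| .
$$

Since $\Delta\perp Y+Y'$, we have $\langle z,\Delta\rangle=\langle z-\frac12(Y+Y'),\Delta\rangle$. Therefore

$$
\begin{aligned}
\langle B\Delta,P_xV\Delta\rangle&=\langle B\Delta,V\Delta\rangle-|B^\top x|\,\langle z,\Delta\rangle\langle x,V\Delta\rangle\\
&\le\Big(-\kappa+s_+\|V\|\max\big(|Y-z|,|Y'-z|\big)\Big)|\Delta|^2 .
\end{aligned}
$$

So $\langle B\Delta,P_xV\Delta\rangle$ is nonpositive when both $Y$ and $Y'$ lie within $r_*=\kappa/(s_+\|V\|)$ of $z$. It is always at most $4s_+\|V\|$. Consequently

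$$
\operatorname{div}\chi_\beta[\mu](x)\le n\|V\|+4\beta s_+\|V\|\,\nu(|Y-z|>r_*).
$$

Take $c_0=s_-r_*^2/4$. Then

$$
\nu(|Y-z|>r_*)\le\frac{e^{-\lambda r_*^2/2}}{e^{-c_0\beta}Z(\lambda)}\le C\beta^{n/2}e^{-c_0\beta},
$$

and the claim follows for large $\beta$. ∎

*Proof of Theorem 3.6.* Let $J_t$ be the Jacobian determinant of $X_t$ on $\mathbb S$, and put $p_t=a/\max J_t$. Then $p_t$ is continuous, $p_0=a$ and $\mu_t\ge p_t\sigma$. We also have

$$
\partial_t\log J_t=(\operatorname{div}\chi_\beta[\mu_t])\circ X_t.
$$

As long as $p_s\ge e^{-c_0\beta}$ on $[0,t]$, Lemma C.1 gives $p_t\ge ae^{-C_*t}$. For $t\le c_0\beta/(2C_*)$ and large $\beta$, this lower bound is strictly greater than $e^{-c_0\beta}$. By continuity, $p_t\ge ae^{-C_*t}$ on the whole interval.

For $\lambda=\beta s_-$ we have $p_tZ(\lambda)\le F_\lambda^{\mu_t}\le1$. Hence $r_\lambda(\mu_t)^2\le C(t+\log\beta)/\beta$, and Lemma A.1 proves (6).

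For (7), we may assume $E'\ne\{0\}$. Fix $t$. By (6), every trajectory satisfies the hypothesis of Lemma D.2 on $[0,t]$, with

$$
\delta=C\sqrt{(t+\log\beta)/\beta}.
$$

If $C_0\delta>1$, then (7) is trivial. Otherwise, put $\tau_*=\min(e^{\gamma t/2},(C_0\delta)^{-1})$. The initial points with $\tau>\tau_*$ have mass at most $C/\tau_*$. All other initial points satisfy $\tau(X_t(x))\le C_0\delta+e^{-\gamma t/2}$. This proves (7).

Suppose finally that $E_{\max}=\mathbb Re$, with $|e|=1$. If $\tau(x)\le\tau_*$, then neither $X_s(x)$ nor $\Phi_s(x)$ meets the hyperplane $E'$ for $s\le t$. At time $t$, both are therefore within $C(\delta+e^{-\gamma t/2})$ of the same point $\pm e$. Thus

$$
W_1(\mu_t,\mu_t^\infty)\le C\big(\delta+e^{-\gamma t/2}\big),
$$

and this bound is again trivial if $C_0\delta>1$. For $t\ge(\log\beta)/(4\Lambda)$, the right side is at most $C(\sqrt{t/\beta}+\beta^{-c})$. For smaller $t$, Theorem 3.1 and (5) give $W_1(\mu_t,\mu_t^\infty)\le C\beta^{-1/4}$. ∎

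### C.2 Proof of Theorem 3.7

Let $\Gamma_\mu(x)=\langle B^\top x,\,x-m_\beta[\mu](x)\rangle_+$. This is the amount by which the average key read by $x$ scores below $x$ itself.

**Lemma C.2.** For all $\mu\in\mathcal P(\mathbb S)$, $\beta>0$ and $0<\eta\le1$,

$$
\mu(\Gamma_\mu>\eta)\le C\eta^{-n}e^{-\beta\eta/2},
$$

where $C$ depends only on $d$ and $B$.

*Proof.* Partition $\mathbb S$ into at most $C\eta^{-n}$ cells of diameter at most $\eta/(2s_+)$. Let $x$ lie in a cell $\Omega$, and put $q=B^\top x$. Jensen's inequality for $y\mapsto e^{-\beta\langle q,y\rangle}$ under the attention weights gives

$$
e^{\beta\langle q,m_\beta[\mu](x)\rangle}\ge\int e^{\beta\langle q,y\rangle}\mu(dy)\ge\mu(\Omega)\,e^{\beta\langle q,x\rangle-\beta\eta/2}.
$$

So $\Gamma_\mu(x)>\eta$ forces $\mu(\Omega)\le e^{-\beta\eta/2}$. Summing over such cells proves the claim. ∎

**Lemma C.3.** Let Assumption 4 hold, with $E'\neq\{0\}$. There are a smooth function $U\ge0$ on $\mathbb S$, vanishing exactly on $E_{\max}\cap\mathbb S$, and a continuous function $\omega$, positive on $\{0<U\le h_0\}$ for some $h_0>0$, such that for all $\mu$ and $\beta$,

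$$
\langle\nabla U,\chi_\beta[\mu]\rangle\le-\omega+C\sqrt{\Gamma_\mu}.
$$

*Proof.* Write $m=m_\beta[\mu](x)$, and recall that $|m|\le1$.

If $B=sI$, then $b(x)=x$ and $|m-x|^2\le2\langle x,x-m\rangle=2\Gamma_\mu/s$. In the notation of Appendix D, take

$$
U=\frac{|x'|_*^2}{|x|_*^2}=\frac{\tau^2}{1+\tau^2}.
$$

Inequality (15) with $\delta=0$ gives $\langle\nabla U,\chi_\infty\rangle\le-4\gamma U(1-U)$. The claim follows with $\omega=4\gamma U(1-U)$.

If $V=B$ is symmetric positive definite, then $E_{\max}$ is the top eigenspace of $B$. Take $U=\frac12(\langle x,B^{-1}x\rangle-s_+^{-1})$. Then

$$
\langle\nabla U,\chi_\beta[\mu]\rangle=\langle x,m\rangle-\langle x,Bm\rangle\langle x,B^{-1}x\rangle\le-\omega+\frac{\Gamma_\mu}{s_-},
$$

where $\omega=\langle x,Bx\rangle\langle x,B^{-1}x\rangle-1$. By the Cauchy–Schwarz inequality, $\omega>0$ except at eigenvectors of $B$, on which $U$ takes finitely many values. Since $\Gamma_\mu\le2s_+$, the claim follows. ∎

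*Proof of Theorem 3.7.* We may assume $E'\ne\{0\}$. Fix $0<h\le h_0/2$. By Lemma C.3 and compactness, there is $\eta\in(0,1]$ such that $U$ is nonincreasing along trajectories whenever $h\le U\le2h$ and $\Gamma_{\mu_t^k}\le\eta$.

Lemma D.2 and the hypothesis $\mu_0(E'\cap\mathbb S)=0$ give a time $T$ with $\mu_T^\infty(U<h)>1-h$. By Corollary 3.2, the same inequality holds for $\mu_T^k$ when $k$ is large.

Along every trajectory, $|\dot U|\le C$. A trajectory with $U<h$ at time $T$ and $U>2h$ at a later time $t$ must therefore spend a time at least $h/C$ in the sets $\{\Gamma_{\mu_s^k}>\eta\}$. By Markov's inequality and Lemma C.2, such trajectories have total mass at most

$$
\frac Ch\int_T^t\mu_s^k\big(\Gamma_{\mu_s^k}>\eta\big)\,ds\le\frac{Ct}{h\eta^n}\,e^{-\beta_k\eta/2}.
$$

For large $k$ and $T\le t\le e^{\beta_k\eta/4}$, it follows that $\mu_t^k(U>2h)\le2h$. Since $U$ is continuous and vanishes only on $E_{\max}$, it remains to choose $h$ small in terms of $\epsilon$. ∎

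## D Useful lemmas

**Lemma D.1.** Let $A(\lambda)=\mathbb E^\sigma_{\lambda,z}\langle z,Y\rangle$, so that $\mathbb E^\sigma_{\lambda,z}Y=A(\lambda)z$. Then $A$ is positive and increasing on $(0,\infty)$, and

$$
\frac{nA(\lambda)}{2\lambda}\le1-A(\lambda)\le\frac n\lambda,\qquad Z(k\lambda)\ge k^{-n}Z(\lambda)\quad\text{for }k\ge1.
$$

Moreover, for $\lambda\ge s_-$ and $\alpha\in[0,1]$,

$$
Z(\lambda)\ge c\lambda^{-n/2},\qquad\int|y-z|^\alpha e^{-\lambda|y-z|^2/4}\sigma(dy)\le C\lambda^{-(n+\alpha)/2}.
$$

*Proof.* Put $H=\langle z,Y\rangle$. We have $A(0)=0$ and $A'=\operatorname{Var}H>0$. Since $\operatorname{div}_y(P_yz)=-n\langle z,y\rangle$, integration by parts gives $\lambda\,\mathbb E(1-H^2)=nA$. The lower bound on $1-A$ follows from $1-H^2\le2(1-H)$.

The same identity gives $A'=1-A^2-nA/\lambda$. Hence $f=\lambda(1-A)$ satisfies

$$
f'=1-A+nA-(1+A)f .
$$

Wherever $f=n$, we have $f'=1-A-n<0$. Since $f(0)=0$, it follows that $f<n$ everywhere. As $f=-\lambda Z'/Z$, integration gives the bound on $Z(k\lambda)$.

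The last two estimates follow by integrating in the radius, because a cap of radius $r\le2$ has measure between $cr^n$ and $Cr^n$. ∎

For the last lemma, suppose $E'\ne\{0\}$ and put $G=VB^\top$. By the real Jordan form, there are numbers $g_1>g_2$ and an inner product $\langle\cdot,\cdot\rangle_*$, making $E_{\max}$ and $E'$ orthogonal, such that

$$
\langle Gv,v\rangle_*\ge g_1|v|_*^2\ \text{ on }E_{\max},\qquad\langle Gv,v\rangle_*\le g_2|v|_*^2\ \text{ on }E'.
$$

Write $x=\bar x+x'$ with $\bar x\in E_{\max}$ and $x'\in E'$, and set

$$
\tau(x)=\frac{|x'|_*}{|\bar x|_*}\in[0,\infty],\qquad \gamma=\frac{g_1-g_2}{2s_+}.
$$

**Lemma D.2.** We have $\operatorname{dist}(x,E_{\max})\le C\tau(x)$ on $\mathbb S$, and $\sigma(\tau>k)\le C/k$ for $k>0$. Moreover, there is $C_0$ with the following property. Let $x(t)$ be a $C^1$ curve on $\mathbb S$ with $|\dot x-\chi_\infty(x)|\le\delta$, where $0<C_0\delta\le1$. If $\tau(x(0))\le(C_0\delta)^{-1}$, then

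$$
\tau(x(t))\le\max\big(C_0\delta,\ e^{-\gamma t}\tau(x(0))\big).
$$

In particular, $\tau(\Phi_t(x))\le e^{-\gamma t}\tau(x)$.

*Proof.* The first claim follows from $|x'|\le C\tau(x)$. For the second, $\tau>k$ implies $|\bar x|\le C/k$, which confines $x$ to a slab of width $C/k$ around a hyperplane through the origin.

The function $\tau$ is homogeneous of degree zero, so the radial term in $\chi_\infty(x)=P_xGx/|B^\top x|$ does not contribute to its derivative. Wherever $0<\tau<\infty$,

$$
\frac d{dt}\log\tau\le-\frac{g_1-g_2}{|B^\top x|}+C\delta\left(\frac1{|x'|_*}+\frac1{|\bar x|_*}\right)\le-2\gamma+C'\delta\big(\tau+\tau^{-1}\big). \tag{15}
$$

Take $C_0=2C'/\gamma$. The right side is then at most $-\gamma$ whenever $C_0\delta\le\tau\le(C_0\delta)^{-1}$. So $\tau$ cannot cross either endpoint of this interval upward, and it decays at rate at least $\gamma$ inside the interval. This proves the bound. Letting $\delta\to0$ gives the statement for $\Phi_t$. ∎
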